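\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb R}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\eps{\varepsilon}
\def\Len{\mathrm{Len}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Detecting non-optimal transport maps]{A sharp sample threshold for detecting non-optimal transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To check whether a map $T$ is an optimal transport map, one can draw points
$X_1,\dots,X_n$ and compare the cost of the pairing $X_i\mapsto T(X_i)$ with that
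of the optimal assignment. For the encoder of a diffusion model, this test has
returned zero to machine precision even on a known counterexample. We determine
when the test succeeds. For strongly monotone maps of $\RR^d$ with curl of order
$\eps\to0$, it has a sharp threshold at $n=(t_c/\eps)^d$. Below the threshold the
measured excess cost is exactly zero with high probability. Above it, a positive
fraction of the points is reassigned. The constant $t_c$ is given by an
isoperimetric problem in a density-dependent Riemannian metric. For data that are
a perturbation of size $\delta$ of a Gaussian, we deduce that order
$\delta^{-2d}$ samples are needed to expose the diffusion encoder, and we give
explicit densities for which that many suffice.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Problem Statement}

Diffusion and flow models provide a deterministic map between data and latent
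variables. It is natural to ask whether such a map $T:\RR^d\to\RR^d$ is optimal
for the quadratic cost, that is, whether its \emph{excess cost}
\[
\Gamma_\infty=\EE|X-T(X)|^2-W_2^2\big(\mathrm{law}(X),\mathrm{law}(T(X))\big)
\]
vanishes. The Wasserstein distance $W_2$ is rarely computable. One therefore draws
independent copies $X_1,\dots,X_n$ of $X$ and solves an assignment problem to get
\[
\Gamma_n=\frac1n\sum_{i=1}^n|X_i-T(X_i)|^2
-\min_{\sigma}\frac1n\sum_{i=1}^n|X_{\sigma(i)}-T(X_i)|^2,
\]
where $\sigma$ runs over permutations. We say that the \emph{assignment test}
rejects $T$ if $\Gamma_n>0$.

Khrulkov, Ryzhakov, Chertkov and Oseledets \cite{KRCO} applied this test to the
encoder given by the probability flow of a diffusion model. On one hundred random
densities in each of the dimensions $2$, $3$ and $7$, the relative difference
between the two costs stayed below $10^{-14}$. However, Lavenant and Santambrogio
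\cite{LS} proved that the encoder is not optimal in general. When the test was run
on their counterexample, it again returned zero to machine precision. The authors
of \cite{KRCO} left the theoretical analysis of their observations for future
work, and noted that even finding a numerical counterexample appears nontrivial.

An encoder that is merely close to optimal would explain a small value of
$\Gamma_n$. It does not by itself explain an exact zero. This leads to the problem
studied here: \emph{how many samples does the assignment test need to expose a
non-optimal map, and what does it report before and after that point?}

\subsection{Contributions}

Optimal maps are gradients of convex functions, so the delicate alternatives are
monotone maps with small curl. We consider families $T_\eps$ whose Jacobian has a
positive definite symmetric part $S+o(1)$ and an antisymmetric part
$\eps(A+o(1))$. Such a map is a gradient plus $\eps(v+o(1))$, for a vector field
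$v$ determined by $A$. If the sample has density $f$, we measure curves by
\[
\Len(\gamma)=\int\Big(\frac{\sqrt{\det S(\gamma)}}{f(\gamma)}\Big)^{1/d}
\ip{S(\gamma)\dot\gamma}{\dot\gamma}^{1/2}\,ds,
\qquad\text{and put}\qquad
\Lambda=\sup_{\gamma\text{ closed}}\frac{\oint_\gamma v}{\Len(\gamma)} .
\]
Let $\mu=\mu(d)$ be the time constant of Euclidean first-passage percolation with
squared edge lengths. The precise hypotheses of the next statement are in
Section~\ref{sec:test}.

\smallskip
\noindent{\bf Theorem.} {\it Let $d\ge2$, $A\not\equiv0$ and
$t_c=\mu/(2\Lambda)$. Then $\Gamma_\infty\sim Q\eps^2$ for a constant $Q>0$.
Suppose that $\eps\to0$ and $\eps n^{1/d}\to t>0$. With probability tending to
one, $\Gamma_n=0$ if $t<t_c$, and $\Gamma_n\ge c\,\Gamma_\infty$ for some $c>0$ if
$t>t_c$. If $t=\infty$, then $\Gamma_n/\Gamma_\infty\to1$ in probability.}
\smallskip

The mechanism is a competition along loops. Shifting the assignment around a cycle
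of sample points gains $\eps$ times the circulation of $v$ and pays a sum of
squared step lengths. The cheapest way to follow a curve $\gamma$ through the
sample costs about $\frac\mu2n^{-1/d}\Len(\gamma)$. The test rejects once some
loop gains more than it pays.

\subsection{Applications to Generative Models}

For nearly Gaussian data, the curl of the encoder is of second order in the
perturbation. This doubles the exponent in the sample size.

\smallskip
\noindent{\bf Corollary.} {\it Let the data density be $1+\delta h$ times the
standard Gaussian density, with $h$ centered and bounded in $C^3$. As
$\delta\to0$, the first sample size at which the encoder is rejected, multiplied
by $\delta^{2d}$, converges in probability to a constant in $(0,\infty]$. The
constant is finite for $h(x)=\cos x_1+\cos(x_1+x_2)-e^{-1/2}-e^{-1}$.}
\smallskip

Exact zeros therefore do occur for non-optimal encoders, up to very large sample
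sizes. The last example is a counterexample that the test does detect, with the
required sample size identified to first order. We also prove a bound for a fixed
map in any dimension.

\smallskip
\noindent{\bf Proposition.} {\it Let $X$ be standard Gaussian. Suppose that the
symmetric part of $DT$ is at least $\alpha I$, and that its antisymmetric part has
norm at most $\kappa\alpha$, where $\alpha>0$ and $0<\kappa\le1/2$. If
$n\le\frac12(2\kappa)^{-(1-2\kappa/3)d}$, then
$\PP(\Gamma_n>0)\le2^{-3/\kappa}$.}

\subsection{Related Work}

The encoder is the inverse of the heat flow map of Kim and Milman \cite{KM}. The
non-optimality of such maps was shown by Tanana \cite{Tan} for an anisotropic
Gaussian reference measure and in \cite{LS} for the standard one. Both arguments
rest on non-commuting Hessians, as does our computation in Section~\ref{sec:app}.
Neither concerns finite samples.

For freely chosen points, the relevant notion is $n$-cyclic monotonicity. A planar
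rotation by the angle $\eps$ can be refuted with about $\pi/\eps$ points and no
fewer \cite{Asp}. Chambolle and Hertrich \cite{CH} showed that limit points of
reflow with minibatch optimal transport are $n$-cyclically monotone, where $n$ is
the batch size. For random points, the general error bounds for empirical transport
costs are $n^{-2/\max(d,4)}$ up to a logarithm \cite{CRLVP}. They suggest that
$\eps^{-\max(d,4)}$ samples suffice, but say nothing about exact vanishing. Kunisky
and Niles-Weed \cite{KNW} studied when the identity is the optimal assignment under
\emph{independent} Gaussian perturbations of size $\eps$. In fixed dimension,
short cycles cause errors there already at $\eps\asymp n^{-2/d}$. Our Proposition
uses a first-moment count of cycles in the same spirit as theirs. We know of no
earlier sharp threshold for smooth perturbations.

Our probabilistic input is the shape theorem of Howard and Newman \cite{HN,HN2}.
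Its extensions to non-uniform samples \cite{HDH,GJS} produce the metrics known as
Fermat distances, of which $\Len$ is an anisotropic version. Maximizing flux per
unit length is called the isoflux problem in Ginzburg--Landau theory \cite{RSS}.
The dual formula we use for $\Lambda$ is an analogue of the formula for
Ma\~n\'e's critical value in \cite{CIPP}.

\subsection{Structure of the Paper}

Section~\ref{sec:test} rewrites the test in terms of cycles and states the main
result, Theorem~\ref{thm:main}. Section~\ref{sec:proof} proves it, and
Section~\ref{sec:app} contains the applications. Appendix~\ref{sec:aux} proves a
duality statement and three lemmas on paths through random points.

\section{The Assignment Test and Fermat Length}\label{sec:test}

Fix $d\ge2$. For each small $\eps>0$, let $T_\eps:\RR^d\to\RR^d$ be of class
$C^1$, and let $X_1,X_2,\dots$ be independent with density $f_\eps$. Write
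$DT_\eps=S_\eps+\eps A_\eps$, with $S_\eps$ symmetric and $A_\eps$ antisymmetric.
We assume the following.
\begin{enumerate}
\item[(H1)] For some $K$ and all $x,\eps$, we have
$K^{-1}I\preceq S_\eps(x)\preceq KI$, $\|A_\eps(x)\|\le K$ and
$f_\eps(x)\le K(1+|x|)^{-4d}$.
\item[(H2)] As $\eps\to0$, $(S_\eps,A_\eps,f_\eps)$ converges locally uniformly to
$(S,A,f)$, where $f$ is continuous and positive.
\end{enumerate}
Matrix norms are operator norms, $\int_\gamma v$ denotes a line integral, and
$B(x,\rho)$ is a closed ball. ``With high probability'' means with probability
tending to one. Define
\[
v_\eps(x)=2\int_0^1sA_\eps(sx)x\,ds,\qquad
b(x,y)=\int_0^1(1-s)\ip{S_\eps(x+s(y-x))(y-x)}{y-x}\,ds .
\]
Define $v$ from $A$ in the same way. Then $v_\eps\to v$ locally uniformly,
$|v_\eps(x)|\le K|x|$, and $b(x,y)\ge|y-x|^2/(2K)$.

\begin{lemma}\label{lem:gain}
Let $\psi(x)=\int_0^1\ip{T_\eps(sx)}{x}\,ds$. For all $x,y$,
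\begin{align}
\ip{T_\eps(x)}{y-x}&=\psi(y)-\psi(x)+\eps\int_{[x,y]}v_\eps-b(x,y),
\label{eq:gain}\\
\Big|\int_{[x,y]}v_\eps\Big|&\le\sup\|A_\eps\|\,|x|\,|y-x|.\label{eq:tri}
\end{align}
\end{lemma}

\begin{proof}
We have $\nabla\psi(x)=\int_0^1[T_\eps(sx)+sDT_\eps(sx)^{\top}x]\,ds$. Integrating
the derivative of $sT_\eps(sx)$ gives
$T_\eps(x)=\int_0^1[T_\eps(sx)+sDT_\eps(sx)x]\,ds$. Hence
$T_\eps=\nabla\psi+\eps v_\eps$. By Taylor's formula,
$\int_{[x,y]}T_\eps=\ip{T_\eps(x)}{y-x}+b(x,y)$, which proves \eqref{eq:gain}. For
\eqref{eq:tri}, note that $\ip{Mz}{y-x}=\ip{Mx}{y-x}$ whenever $M$ is
antisymmetric and $z\in[x,y]$.
\end{proof}

A \emph{walk} $P=(x_0,\dots,x_m)$ is a sequence of sample points, which we identify
with the polygonal curve through them. It is a \emph{path} if its vertices are
distinct. It is a \emph{cycle} if $m\ge2$ and $x_m=x_0$ is the only repetition.
With $\Delta_i=x_{i+1}-x_i$, set
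\[
\ell(P)=\sum_i|\Delta_i|,\quad E(P)=\sum_i|\Delta_i|^2,\quad
b(P)=\sum_ib(x_i,x_{i+1}),\quad w(P)=1+\min_i|x_i| .
\]
By Cauchy--Schwarz, $\ell(P)^2\le mE(P)$. By \eqref{eq:gain}, the \emph{gain} of a
closed walk is
\[
G(P):=\sum_i\ip{T_\eps(x_i)}{\Delta_i}=\eps\oint_Pv_\eps-b(P).
\]
Neither $G$ nor $b$ depends on the choice of origin. Thus \eqref{eq:tri} gives
\begin{equation}\label{eq:cone}
G(P)\le\eps\sup\|A_\eps\|\sum_i|x_i-o|\,|\Delta_i|-b(P)
\qquad\text{for every }o\in\RR^d .
\end{equation}
Expanding the squares shows that
$\Gamma_n=\frac2n\max_\sigma\sum_i\ip{T_\eps(X_i)}{X_{\sigma(i)}-X_i}$. So the test
rejects exactly when some cycle has positive gain. In particular it rejects for
all $n\ge N_\eps$, where $N_\eps=\inf\{n:\Gamma_n>0\}$.

We will also use fractional reassignments. Let $(N_{il})$ be a nonnegative
$n\times n$ matrix whose $i$-th row and $i$-th column have the same sum, at most
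$1$, for every $i$. Increasing its diagonal makes it doubly stochastic. By
Birkhoff's theorem and \eqref{eq:gain},
\begin{equation}\label{eq:frac}
\Gamma_n\ge\frac2n\sum_{i,l}N_{il}
\Big(\eps\int_{[X_i,X_l]}v_\eps-b(X_i,X_l)\Big).
\end{equation}

\begin{definition}
For $x,\xi\in\RR^d$, let
$|\xi|_x=(\sqrt{\det S(x)}/f(x))^{1/d}\ip{S(x)\xi}{\xi}^{1/2}$, with dual norm
$|\cdot|_x^*$. The \emph{Fermat length} of a curve is
$\Len(\gamma)=\int|\dot\gamma|_\gamma\,ds$. We set
\[
\Lambda=\sup_\gamma\frac{\oint_\gamma v}{\Len(\gamma)},\qquad
Q=\sup_j\int\Big(2\ip vj-\frac{\ip{Sj}j}{f}\Big)dx .
\]
Here $\gamma$ runs over nonconstant closed polygons, and $j$ over smooth, compactly
supported, divergence-free vector fields.
\end{definition}

Both numbers measure how far $v$ is from being a gradient. The proof of this fact
is in Appendix~\ref{sec:aux}.

\begin{proposition}\label{prop:dual}
With infima over $\chi\in C_c^\infty(\RR^d)$,
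\[
\Lambda=\inf_\chi\sup_x|v(x)-\nabla\chi(x)|_x^*,\qquad
Q=\inf_\chi\int\ip{S^{-1}(v-\nabla\chi)}{v-\nabla\chi}\,f\,dx .
\]
Both are finite. Each is positive if and only if $A\not\equiv0$.
\end{proposition}

The last ingredient is the constant $\mu$. Let $\Pi$ be a Poisson process of unit
intensity on $\RR^d$, and let $q(x)$ be its point nearest to $x$. Let $D(x,y)$ be
the infimum of $E(P)$ over paths in $\Pi$ from $q(x)$ to $q(y)$. This is a
pseudometric.

\begin{theorem}[Howard and Newman \cite{HN,HN2}]\label{thm:HN}
There is $\mu=\mu(d)\in(0,\infty)$ such that $D(0,x)/|x|\to\mu$ as $|x|\to\infty$,
almost surely and in $L^1$.
\end{theorem}

We can now state our main result.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $t_c=\mu/(2\Lambda)\in(0,\infty]$. Let
$\eps\to0$ and $\eps n^{1/d}\to t\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If $t<t_c$, then with high probability the identity is the unique
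optimal assignment. In particular $\Gamma_n=0$.
\item[(b)] If $t_c<t<\infty$, there is $c>0$ such that, with high probability,
$\Gamma_n\ge c\eps^2$ and every optimal assignment moves at least $cn$ indices.
\item[(c)] If $t=\infty$, then $\Gamma_n/\eps^2\to Q$ in probability.
\end{enumerate}
Moreover, $\Gamma_\infty/\eps^2\to Q$, and $\eps^dN_\eps\to t_c^d$ in probability.
\end{theorem}

\begin{example}[Rotations]
Let $f_\eps=f$ be the standard Gaussian density, and let $T_\eps=e^{\eps J}$ with
$J$ antisymmetric of norm one. Then $S=I$ and $v(x)=Jx$, so
\[
|v(x)|_x^*\le(2\pi)^{-1/2}|x|e^{-|x|^2/(2d)}\le\sqrt{d/(2\pi e)} .
\]
There is a plane on which $J$ acts as a quarter turn. On the centered circle of
radius $\sqrt d$ in that plane, $v$ is tangent and both inequalities are
equalities. Hence $\Lambda=\sqrt{d/(2\pi e)}$ and $t_c=\mu\sqrt{\pi e/(2d)}$.
\end{example}

\begin{remark}[Other certificates]
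If $\Gamma_n=0$, Rockafellar's theorem \cite{Roc} gives a convex function whose
subdifferential contains all the pairs $(X_i,T_\eps(X_i))$. Consider any rule that
sees only these pairs and never rejects pairs lying in such a subdifferential. It
cannot reject before $N_\eps$. The threshold is therefore optimal among all such
rules.
\end{remark}

\section{The Three Sampling Regimes}\label{sec:proof}

Throughout this section $r=n^{-1/d}$, $\eps\to0$ and $n\to\infty$. We need three
lemmas, which are proved in Appendix~\ref{sec:aux}. The first is a rough lower
bound that holds everywhere and controls the whole length of a path.

\begin{lemma}\label{lem:crude}
There is $c_0=c_0(d,K)>0$ such that, for each fixed $\rho>0$, the following holds
with high probability. All sample points have norm at most $n^{2/(5d)}$, and
\[
E(P)\ge c_0\,r\,w(P)^2\,\ell(P)
\]
for every path or cycle $P$ with $\ell(P)\ge\rho$ or with at least $4\log n$ steps.
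\end{lemma}

The second has the sharp constant, but it is local and sees only the endpoints.

\begin{lemma}\label{lem:sharp}
Let $\theta,R>0$, and fix $\rho>0$ sufficiently small. With high probability, every
path $P\subseteq B(a,2\rho)$ from $a$ to $a'$, with $|a|\le R$ and
$|a'-a|\ge\rho$, satisfies
\[
b(P)\ge(1-\theta)\tfrac\mu2\,r\,|a'-a|_a .
\]
\end{lemma}

The third finds nearly optimal paths in tubes of bounded width.

\begin{lemma}\label{lem:tube}
For every $\eta>0$ there is $R$ such that the following holds with high probability
as $s\to\infty$. The process $\Pi$ contains a path $P$ with $E(P)\le(\mu+\eta)s$
that stays within distance $R$ of the segment $[0,se_1]$. Its endpoints are within
$s^{1/4}$ of $0$ and $se_1$, respectively.
\end{lemma}

\subsection{Below the Threshold}

We must exclude cycles of all sizes and locations at once. To do so, we subtract a
gradient from $v$ so that each small piece of a cycle is unprofitable on its own.

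\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Proposition~\ref{prop:dual}, there are $\theta\in(0,1/8)$ and
$\chi\in C_c^\infty$ such that $u=v-\nabla\chi$ satisfies
\begin{equation}\label{eq:gauge}
t\sup_x|u(x)|_x^*\le(1-4\theta)\mu/2 .
\end{equation}
Put $u_\eps=v_\eps-\nabla\chi$ and $\Phi(P)=\eps\int_Pu_\eps$. Then $G=\Phi-b$ on
cycles, and $|u_\eps(x)|,|u(x)|\le C_1(1+|x|)$.

Let $\rho\in(0,1/4)$ be a small constant. The constants $C_1,C_2,c_1,R$ in this
proof do not depend on it. We work on the event of Lemma~\ref{lem:crude} and take
$n$ large. Since $\eps\le2tr$, every path or cycle $P\subseteq B(a,2\rho)$ with
$\ell(P)\ge\rho$ satisfies
\begin{equation}\label{eq:len}
\eps\,\ell(P)\le C_2(1+|a|)^{-2}\,b(P).
\end{equation}
Fix $R$ with $2C_1C_2\le\theta(1+R)$. Take $\rho$ so small that
Lemma~\ref{lem:sharp} applies, and that for small $\eps$ we have
$|u_\eps(x)-u(a)|\le\theta/C_2$ whenever $|a|\le R$ and $|x-a|\le2\rho$. We work
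on the event of that lemma too. If $P$ is as in \eqref{eq:len} and runs from $a$ to
$a'$, then
\begin{equation}\label{eq:piece}
\Phi(P)\le
\begin{cases}
\theta\,b(P)&\text{if }|a|>R,\\
\theta\,b(P)+\eps\ip{u(a)}{a'-a}&\text{if }|a|\le R.
\end{cases}
\end{equation}
Suppose, for a contradiction, that a cycle $W$ with $m$ steps has $G(W)\ge0$.

\emph{Step 1: $W$ is not small.} Taking a vertex of $W$ as $o$ in \eqref{eq:cone}
gives
\[
E(W)/(2K)\le b(W)\le\eps K\ell(W)^2\le\eps KmE(W).
\]
So $m\ge1/(2K^2\eps)\ge4\log n$, and Lemma~\ref{lem:crude} gives
$E(W)\ge c_0rw(W)^2\ell(W)$. Comparing this with $E(W)\le2K^2\eps\ell(W)^2$ yields
$\ell(W)\ge c_0/(4K^2t)$. Consequently, for some $c_1>0$,
\begin{equation}\label{eq:big}
b(W)\ge c_1\,\eps\,w(W).
\end{equation}

\emph{Step 2: cutting $W$.} Call a step \emph{long} if its length exceeds $\rho$.
Removing the long steps leaves a collection of arcs. If there is no long step,
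regard $W$ as one arc that starts and ends at a vertex of least norm. Traverse each
arc, and end the current piece at the first vertex whose distance from the start of
that piece is at least $\rho$. This produces \emph{complete} pieces, which run from
some $a$ to some $a'$ inside $B(a,2\rho)$ and have $|a'-a|\ge\rho$. Each arc also
leaves at most one \emph{remainder}, which stays within distance $\rho$ of its
starting point.

For a complete piece $P$ with $|a|\le R$, \eqref{eq:gauge} and
Lemma~\ref{lem:sharp} give
\[
\eps\ip{u(a)}{a'-a}\le(1-3\theta)\tfrac\mu2\,r\,|a'-a|_a\le(1-2\theta)\,b(P).
\]
By \eqref{eq:piece}, every complete piece therefore has
$\Phi(P)\le(1-\theta)b(P)$. A remainder $P$ starting at $a$ satisfies
\begin{equation}\label{eq:rem}
\Phi(P)\le\theta\,b(P)+2C_1(1+|a|)\eps\rho .
\end{equation}
This follows from \eqref{eq:piece} if $\ell(P)\ge\rho$, and from the bound on
$u_\eps$ otherwise.

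\emph{Step 3: summing.} Suppose first that there are long steps. Note that
$\eps(1+\max_i|X_i|)\to0$. A long step $\Delta$ thus has $\Phi\le o(1)|\Delta|$,
while $b\ge\rho|\Delta|/(2K)$. The last term of \eqref{eq:rem} is $o(1)$, and there
are no more remainders than long steps. So half of the cost $b$ of each long step
pays for its own $\Phi$ and for one such term. It follows that
$\Phi(W)\le(1-\theta)b(W)$, which contradicts $G(W)\ge0$.

If there is no long step, there is at most one remainder. It ends at a vertex of
least norm, so it has $1+|a|\le2w(W)$. By \eqref{eq:big},
\[
G(W)\le-\theta\,b(W)+4C_1w(W)\eps\rho\le(4C_1\rho-\theta c_1)\,\eps\,w(W).
\]
This is negative once $\rho<\theta c_1/(4C_1)$. Hence every cycle has negative
gain.
\end{proof}

\subsection{Above the Threshold}

One profitable loop would suffice for rejection. To obtain an excess cost of the
right order, we follow order $r^{1-d}$ translates of it.

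\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose a closed polygon $\gamma$ and $\theta>0$ with
$t\oint_\gamma v\ge\frac\mu2\Len(\gamma)+2\theta$. Let $\eta>0$ be small.
Constants denoted by $C$ do not depend on $\eta$. Subdivide $\gamma$ into segments
$I_k=[p_{k-1},p_k]$, $1\le k\le M$, and put $\xi_k=p_k-p_{k-1}$. Let $U_k$ be the
$2\zeta$-neighborhood of $I_k$. If the subdivision is fine and $\zeta>0$ is small,
then for small $\eps$ we have, on $U_k$,
\[
S_\eps\preceq(1+\eta)S(p_k),\qquad f_\eps\ge(1-\eta)f(p_k),\qquad
|v_\eps-v(p_k)|\le\eta .
\]
We may also assume that $\sum_k|\xi_k|_{p_k}\le\Len(\gamma)+\eta$ and
$\sum_k\ip{v(p_k)}{\xi_k}\ge\oint_\gamma v-\eta$.

An independent Poisson variable of mean $(1-\eta)n$ is at most $n$ with high
probability. Take that many of the $X_i$ and thin them. This gives homogeneous
Poisson processes $\Pi_k$ of intensity $(1-\eta)^2nf(p_k)$ such that, with high
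probability, each $\Pi_k\cap U_k$ is contained in the sample. We do not need them
to be independent.

A multiple of $S(p_k)^{1/2}$ maps $\Pi_k$ to a process of unit intensity. By
Lemma~\ref{lem:tube}, there is therefore a constant $R'$ with the following
property. For each $z\in B(0,\zeta)$, with high probability $\Pi_k$ contains a path
$P_{k,z}$ within distance $R'r$ of $I_k+z$. Its endpoints are within $O(r^{3/4})$
of those of $I_k+z$, and
\[
\sum_i\ip{S(p_k)\Delta_i}{\Delta_i}\le(\mu+\eta)(1-\eta)^{-2/d}\,r\,|\xi_k|_{p_k}.
\]
By stationarity, the failure probability does not depend on $z$. Call $z$
\emph{successful} if these paths exist for all $k$.

For successful $z$, join the end of each $P_{k,z}$ to the start of the next by one
step. This gives a closed walk $W_z$. The joining steps contribute $O(r^{3/2})$ to
$b$, so
\[
b(W_z)\le r\big(\tfrac\mu2\Len(\gamma)+C\eta+o(1)\big).
\]
Lemma~\ref{lem:crude}, with $\rho=\min_k|\xi_k|/2$, gives
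$\ell(P_{k,z})\le C|\xi_k|$. Hence
$\oint_{W_z}v_\eps\ge\oint_\gamma v-C\eta-o(1)$. We now fix $\eta$ so small that
$G(W_z)\ge\theta r$ for large $n$.

Take a hyperplane through the origin that contains none of the vectors $\xi_k$. In
it, take a cubic lattice of spacing $R''r$, and let $Z$ be its set of points in
$B(0,\zeta)$. If the constant $R''$ is large, then for each $k$ the
$R'r$-neighborhoods of the segments $I_k+z$, $z\in Z$, are disjoint. Also
$|Z|\ge c'r^{1-d}$ for some $c'>0$. By Markov's inequality, with high probability
at least half of the points of $Z$ are successful.

Together, the corresponding walks visit each sample point at most $M$ times. Let
$N_{il}$ be their total number of steps from $X_i$ to $X_l$, divided by $M$. Then
\eqref{eq:frac} gives
\[
\Gamma_n\ge\frac2n\cdot\frac1M\cdot\frac{|Z|}2\cdot\theta r
\ge\frac{c'\theta}{M}\,r^2\ge c\eps^2 .
\]

For the second assertion, \eqref{eq:tri} implies
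$\eps\int_{[x,y]}v_\eps-b(x,y)\le K^3\eps^2|x|^2/2$. If an optimal assignment moves
the set of indices $\mathcal I$, then
\[
cn\le K^3\sum_{i\in\mathcal I}|X_i|^2
\le K^3|\mathcal I|^{1/2}\Big(\sum_{i\le n}|X_i|^4\Big)^{1/2}.
\]
By (H1), $|X_1|^4$ is uniformly integrable as $\eps$ varies. So the last sum is
$O(n)$ with high probability, and $|\mathcal I|$ is at least a constant times $n$.
\end{proof}

\subsection{Consistent Estimation of the Excess Cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and of the final assertions]
\emph{Upper bound.} The map $T_\eps$ is injective and Lipschitz. Hence
$\Gamma_\infty=2\sup\EE\ip{T_\eps(X)}{X'-X}$, where the supremum is over pairs
$(X,X')$ with both marginals equal to $f_\eps$. If $I$ is a uniform index and
$\sigma$ is an optimal assignment, then $(X_I,X_{\sigma(I)})$ is such a pair. Thus
$\EE\Gamma_n\le\Gamma_\infty$.

Fix $\chi\in C_c^\infty$, and put $u=v-\nabla\chi$ and $u_\eps=v_\eps-\nabla\chi$.
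The terms involving $\psi$ and $\chi$ cancel in expectation, so \eqref{eq:gain}
gives $\Gamma_\infty\le2\eps^2\int m_\eps f_\eps$, where
\[
m_\eps(x)=\sup_{\xi\in\RR^d}\int_0^1
\Big(\ip{u_\eps(x+s\eps\xi)}{\xi}-(1-s)\ip{S_\eps(x+s\eps\xi)\xi}{\xi}\Big)ds .
\]
By \eqref{eq:tri}, the integral is at most $C(1+|x|)|\xi|-|\xi|^2/(2K)$. So we may
restrict to $|\xi|\le2KC(1+|x|)$. It follows that $0\le m_\eps\le C'(1+|x|)^2$ and
that $m_\eps\to\frac12\ip{S^{-1}u}{u}$ pointwise. Dominated convergence and
Proposition~\ref{prop:dual} give
\begin{equation}\label{eq:up}
\EE\Gamma_n\le\Gamma_\infty\le(Q+o(1))\eps^2 .
\end{equation}

\emph{Lower bound.} Now let $r=o(\eps)$. Fix $j$ as in the definition of $Q$, a
cube $V$ whose interior contains its support, and $\eta\in(0,1/4)$. Choose a smooth
$g$ on $V$ with $(1-2\eta)f\le g\le(1-\eta)f$. Let $F_\eps$ be the flow of $j/g$ at
time $\eps$. It preserves the measure $g\,dx$ on $V$, and
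$F_\eps(x)=x+\eps j(x)/g(x)+O(\eps^2)$.

We distribute $g\,dx$ among the sample points, each of capacity $1/n$, by the
classical dyadic scheme. Process the dyadic subcubes of $V$ from side about $r$
upwards. In each cube, assign as much of its remaining mass as possible to its
sample points. The mass left in a cube $V'$ of side $s$ is the positive part of
$\int_{V'}g-\#\{i:X_i\in V'\}/n$. Since $g\le(1-\eta/2)f_\eps$ for small $\eps$,
Chernoff's bound shows that this is nonzero with probability at most $e^{-cns^d}$.
So all mass is assigned with high probability. The expected total squared
displacement is at most
\[
Cr^2\Big(1+\sum_{k\ge0}4^ke^{-c2^{kd}}\Big)=O(r^2).
\]

Let $p(x,i)$ be the fraction of the mass at $x$ that is sent to $X_i$. As $F_\eps$
preserves $g\,dx$, the matrix
\[
N_{il}=n\int_Vp(x,i)\,p(F_\eps(x),l)\,g(x)\,dx
\]
is admissible in \eqref{eq:frac}. Consider the measure
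$p(x,i)p(F_\eps(x),l)g(x)\,dx$ on triples $(x,i,l)$. Because $r=o(\eps)$, the $L^2$
norms of $X_i-x$ and of $(X_l-X_i)/\eps-j(x)/g(x)$ under this measure tend to zero
in probability. All these points lie in $V$, where $v_\eps$ and $S_\eps$ converge
uniformly. Therefore the right side of \eqref{eq:frac}, divided by $\eps^2$,
converges in probability to $\int(2\ip vj-\ip{Sj}j/g)$.

This limit can be made arbitrarily close to $Q$ by the choice of $j$ and $\eta$.
Together with \eqref{eq:up} and $\Gamma_n\ge0$, this proves (c) and
$\Gamma_\infty/\eps^2\to Q$. Finally, $\eps^dN_\eps\to t_c^d$ follows from (a) and
(b) with $n=\lfloor(t/\eps)^d\rfloor$.
\end{proof}

\section{Applications to Generative Models}\label{sec:app}

\subsection{The Diffusion Encoder}

Let $p_\tau$ solve $\partial_\tau p=\nabla\cdot(xp)+\Delta p$, starting from the
data density $p_0$. As in \cite{KRCO}, the \emph{encoder} sends $x_0$ to
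$\lim_{\tau\to\infty}x_\tau$, where
\[
\dot x_\tau=-x_\tau-\nabla\log p_\tau(x_\tau).
\]
Let $Z$ be a standard Gaussian vector, with density $\phi$. Let $h\in C^3$ be
bounded together with its derivatives up to order three, with $\EE h(Z)=0$. Put
$h_\tau(x)=\EE h(e^{-\tau}x+\sqrt{1-e^{-2\tau}}Z)$ and
\begin{equation}\label{eq:A}
A(x)=\frac12\iint_{0<s<\tau}\big[\nabla^2h_\tau(x),\nabla^2h_s(x)\big]\,ds\,d\tau ,
\end{equation}
where the bracket is the commutator. Let $\Lambda_h$ and $Q_h$ be the constants
associated with $(S,A,f)=(I,A,\phi)$.

\begin{corollary}\label{cor:enc}
Let $p_0=(1+\delta h)\phi$, and apply the assignment test to the encoder with
samples from $p_0$. All conclusions of Theorem~\ref{thm:main} hold as $\delta\to0$,
with $\eps=\delta^2$. In particular $\Gamma_\infty/\delta^4\to Q_h$, and the first
sample size $N$ at which the test rejects satisfies
\[
\delta^{2d}N\to\big(\mu/(2\Lambda_h)\big)^d\quad\text{in probability}.
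\]
\end{corollary}

\begin{proof}
By Mehler's formula, $p_\tau=(1+\delta h_\tau)\phi$. Hence
$\dot x_\tau=-\nabla\log(1+\delta h_\tau)(x_\tau)$. The derivatives of $h_\tau$ of
order $k\le3$ are $O(e^{-k\tau})$. So $|x_\tau-x_0|=O(\delta)$, and the symmetric
matrix $M_\tau=\nabla^2\log(1+\delta h_\tau)(x_\tau)$ satisfies
\[
M_\tau=\delta\nabla^2h_\tau(x_0)+O(\delta^2e^{-2\tau}),
\]
uniformly in $x_0$. The Jacobian of the flow solves $\dot J_\tau=-M_\tau J_\tau$.
It converges uniformly, so the encoder is $C^1$, with Jacobian
\[
J_\infty=I-\int_0^\infty M_\tau\,d\tau
+\iint_{0<s<\tau}M_\tau M_s\,ds\,d\tau+O(\delta^3).
\]
The first two terms are symmetric. Thus the symmetric part of $J_\infty$ is
$I+O(\delta)$, and its antisymmetric part is $\delta^2A(x_0)+O(\delta^3)$. This
verifies (H1) and (H2).
\end{proof}

\begin{example}[A detectable counterexample]
Let $h(x)=\cos x_1+\cos(x_1+x_2)-e^{-1/2}-e^{-1}$. With $a_1=e_1$ and
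$a_2=e_1+e_2$, we have
\[
\nabla^2h_\tau(0)=-k_1(\tau)a_1a_1^\top-k_2(\tau)a_2a_2^\top,\qquad
k_l(\tau)=e^{-2\tau}e^{-l(1-e^{-2\tau})/2}.
\]
At the origin, the integrand in \eqref{eq:A} is therefore
\[
\big(k_1(\tau)k_2(s)-k_2(\tau)k_1(s)\big)\,(e_1e_2^\top-e_2e_1^\top).
\]
The scalar factor is positive for $s<\tau$, because $k_1/k_2$ is strictly
increasing. So $A(0)\neq0$, and $\Lambda_h,Q_h>0$. For small $\delta$ the encoder
is not optimal. Yet, for each fixed $\eta\in(0,1)$, the test returns exactly zero
with high probability on $(1-\eta)(\mu/(2\Lambda_h\delta^2))^d$ samples. With
$1+\eta$ in place of $1-\eta$, it reports a fixed fraction of the true excess cost.
\end{example}

\subsection{Dependence on the Dimension}

The next bound involves no limit. The value of $\Gamma_n$ does not change when the
two point clouds exchange roles, so the bound can be applied to a decoder.

\begin{proposition}\label{prop:dim}
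Let the $X_i$ be standard Gaussian in $\RR^d$, and let $T$ be $C^1$. Suppose that
everywhere the symmetric part of $DT$ is at least $\alpha I$ and its antisymmetric
part has norm at most $\kappa\alpha$, where $\alpha>0$ and $0<\kappa\le1/2$. If
$n\le\frac12(2\kappa)^{-(1-2\kappa/3)d}$, then $\PP(\Gamma_n>0)\le2^{-3/\kappa}$.
\end{proposition}

\begin{proof}
Let $P$ be a cycle with $m$ steps and positive gain. Inequality \eqref{eq:cone}
holds for any $C^1$ map, and here $b(P)\ge\alpha E(P)/2$. By Cauchy--Schwarz,
\[
E(P)<4\kappa^2\sum_i|x_i-o|^2\qquad\text{for every }o .
\]
First let $o$ be the mean of the vertices. The spectral gap of the cycle graph is
$4\sin^2(\pi/m)$, so $\sin(\pi/m)<\kappa\le1/2$. Thus $m>6$. In that range
$\sin(\pi/m)\ge3/m$, and hence $m>3/\kappa$.

Next let $o=0$ and $\varrho=1-2\kappa^2$. The inequality becomes
$\sum\ip{x_i}{x_{i+1}}>\varrho\sum|x_i|^2$. Therefore
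\[
Y:=\frac12\sum_i|x_i|^2-\frac{1}{2(1-\varrho^2)}\sum_i|x_{i+1}-\varrho x_i|^2>0 .
\]
The cyclic linear map $(x_i)\mapsto(x_{i+1}-\varrho x_i)$ has determinant of
modulus $(1-\varrho^m)^d$. For a fixed cycle of indices, Gaussian integration gives
\[
\PP(Y>0)\le\EE e^Y=\frac{(1-\varrho^2)^{dm/2}}{(1-\varrho^m)^d}
\le(1-\varrho^2)^{d(m-2)/2}\le(2\kappa)^{d(m-2)}\le(2n)^{-m}.
\]
The last step uses $m-2\ge(1-2\kappa/3)m$. There are at most $n^m/m$ cycles with
$m$ steps, and $\sum_{m>3/\kappa}2^{-m}/m\le2^{-3/\kappa}$.
\end{proof}

For instance, take $d=7$ and $\kappa=0.1$. On $18000$ samples, the test returns
exactly zero except with probability below $10^{-9}$.

\begin{remark}[Minibatch optimal transport]
Some training procedures improve a coupling by solving the assignment problem on
random batches of its pairs \cite{DDCF,CH}. For a planar Gaussian rotated by a
small angle $\eps$, a batch is improved with positive probability as soon as its
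size exceeds $\pi/\eps$. By Theorem~\ref{thm:main}, a typical batch is left
unchanged until its size reaches $(t_c/\eps)^2$.
\end{remark}

\section{Conclusions and Future Work}

We determined, to first order, the number of samples at which the assignment test
exposes a strongly monotone map with small curl. The true excess cost is governed
by an $L^2$ distance from gradient fields, and the detection threshold by a
density-weighted $L^\infty$ distance. Below the threshold, the test returns the
same value as it does for an optimal map.

Theorem~\ref{thm:main} is asymptotic and has no rate, and no closed form for $\mu$
is known. We have not estimated the curl for the particular densities used in
\cite{KRCO}. Two natural questions remain: the width of the critical window, and
the limit of $\Gamma_n/\Gamma_\infty$ for finite $t>t_c$.

\appendix
\section{Proof of Auxiliary Results}\label{sec:aux}

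\begin{proof}[Proof of Proposition~\ref{prop:dual}]
By (H1), $|\xi|_x^*\le C(1+|x|)^{-4}|\xi|$. So $|v(x)|_x^*$ is bounded and tends to
zero at infinity. Gradients have no circulation, so $\Lambda$ is at most the first
infimum, which is finite.

For the converse, let $\omega(x)$ be the supremum of
$\int_\gamma v-\Lambda\Len(\gamma)$ over polygonal curves from $0$ to $x$. Closing
such a curve by the segment $[x,0]$ shows that $\omega(x)$ is finite. Appending a
segment in either direction gives
\[
\Big|\omega(y)-\omega(x)-\int_{[x,y]}v\Big|\le\Lambda\Len([x,y]).
\]
Hence $\omega$ is locally Lipschitz, and $|v-\nabla\omega|_x^*\le\Lambda$ almost
everywhere.

Given $\eta>0$, choose $R$ such that $|v|_x^*\le\eta$ outside $B(0,R)$. Let
$\bar\omega$ be $\omega$ truncated to $[-H,H]$, where $H>\max_{B(0,R)}|\omega|$.
Take $\beta\in C_c^\infty$ with values in $[0,1]$, equal to $1$ on $B(0,R)$, and
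with $H|\nabla\beta|_x^*\le\eta$. Then $\beta\bar\omega=\omega$ on $B(0,R)$. Almost
everywhere outside this ball,
\[
v-\nabla(\beta\bar\omega)=\lambda(v-\nabla\omega)+(1-\lambda)v-\bar\omega\nabla\beta
\]
for some $\lambda=\lambda(x)\in[0,1]$. Its dual norm is at most $\Lambda+2\eta$.
Since $v$ and the norms are continuous in $x$, a mollification $\chi$ of
$\beta\bar\omega$ satisfies $|v-\nabla\chi|_x^*\le\Lambda+3\eta$ everywhere.

For $Q$, use the Hilbert space of vector fields with squared norm
$\int\ip{S^{-1}a}{a}f$. It contains $v$. Let $\mathcal D$ be the closure of the
fields $Sj/f$, with $j$ as in the definition of $Q$. Then $Q$ is the squared norm
of the projection of $v$ onto $\mathcal D$, that is, the squared distance from $v$
to $\mathcal D^\perp$. A field in $\mathcal D^\perp$ annihilates all
divergence-free test fields. It is therefore $\nabla\omega$ for some
$\omega\in H^1_{\mathrm{loc}}$. Truncation, cutoff and mollification, as above,
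approximate it in norm by gradients of functions in $C_c^\infty$. All such
gradients lie in $\mathcal D^\perp$, which proves the second formula.

If $A\equiv0$, then $v=0$ and $\Lambda=Q=0$. Otherwise, apply Stokes' theorem to
$T_\eps$, divide by $\eps$ and pass to the limit. For orthonormal $e,e'$, the
circulation of $v$ around a triangle parallel to their span is, up to sign, the
integral of $2\ip{Ae}{e'}$ over the triangle. It is nonzero for a suitable small
triangle. So $\Lambda>0$. Also $v$ is not a gradient, and hence $Q>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
By (H1), $\PP(|X_1|>n^{2/(5d)})=O(n^{-6/5})$. A union bound gives the first claim.

Fix an integer $0\le k\le n$ and put $s=r(1+k)^2$. On $\{|x|\ge k\}$ we have
$nf_\eps\le Ks^{-d}$. Choose $\lambda$ with $K(\pi/\lambda)^{d/2}=e^{-2}$. Consider
the paths with $m$ steps whose vertices all lie in this region. Integrating out one
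vertex at a time gives
\[
\EE\sum_Pe^{-\lambda E(P)/s^2}
\le n\big(Ks^{-d}(\pi s^2/\lambda)^{d/2}\big)^m=ne^{-2m}.
\]
So one of them has $E(P)\le ms^2/\lambda$ with probability at most $ne^{-m}$. The
sum of these bounds over $k\le n$ and $m\ge3\log n$ tends to zero.

With high probability, every path with $m\ge3\log n$ steps thus has
$E(P)\ge ms^2/\lambda$ for $k=\lfloor w(P)-1\rfloor$. Combining this with
$\ell(P)^2\le mE(P)$ and $1+k\ge w(P)/2$ gives
\[
E(P)\ge\lambda^{-1/2}s\,\ell(P)\ge\tfrac14\lambda^{-1/2}r\,w(P)^2\ell(P).
\]
A path with fewer steps and $\ell(P)\ge\rho/2$ has
$E(P)\ge\rho\,\ell(P)/(6\log n)$. For large $n$ this is stronger, because
$rw(P)^2\le4n^{-1/(5d)}$. Finally, deleting the shortest step of a cycle leaves a
path with the same vertices and at least half the length. The lemma follows with
$c_0=\lambda^{-1/2}/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
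We first note that
\begin{equation}\label{eq:unif}
\sup_{x,y\in B(0,s)}\frac{\big|D(x,y)-\mu|x-y|\big|}{s}\to0
\quad\text{in probability as }s\to\infty .
\end{equation}
To see this, take a finite $\zeta$-net of the unit ball and dilate it by $s$. By
Theorem~\ref{thm:HN} and stationarity, \eqref{eq:unif} holds when $x$ is restricted
to the net. Any other $x$ is within $\zeta s$ of a net point $x'$, and then
$|D(x,y)-D(x',y)|\le D(x',x)\le\mu\zeta s+o(s)$. Letting $\zeta\to0$ proves
\eqref{eq:unif}.

Let $\eta>0$. Cover $B(0,R)$ by finitely many balls $B(z,\rho)$ with $|z|\le R$. If
$\rho$ is small, then for small $\eps$ and all $x\in B(z,3\rho)$,
\[
S_\eps(x)\succeq(1-\eta)S(z),\qquad f_\eps(x)\le(1+\eta)f(z),\qquad
|\cdot|_x\le(1+\eta)|\cdot|_z .
\]
An independent Poisson variable of mean $(1+\eta)n$ is at least $n$ with high
probability. Take that many of the $X_i$ and add independent points. With high
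probability, the sample in $B(z,3\rho)$ is then contained in a homogeneous Poisson
process of intensity $(1+\eta)^2nf(z)$. The map $x\mapsto\lambda S(z)^{1/2}(x-z)$,
where $\lambda^d=(1+\eta)^2nf(z)/\sqrt{\det S(z)}$, sends this process to one of
unit intensity.

By \eqref{eq:unif}, with high probability all sample paths in $B(z,3\rho)$ from $a$
to $a'$ satisfy, with a uniform error term,
\[
\sum_i\ip{S(z)\Delta_i}{\Delta_i}
\ge\frac\mu\lambda\big|S(z)^{1/2}(a'-a)\big|-o(r)
=(1+\eta)^{-2/d}\mu\,r\,|a'-a|_z-o(r).
\]
The cost $b(P)$ is at least $(1-\eta)/2$ times the left side. The error $o(r)$ is
negligible when $|a'-a|\ge\rho$. Every path in the statement lies in one of the
balls $B(z,3\rho)$, so it remains to take $\eta$ small in terms of $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
By Theorem~\ref{thm:HN}, there is $L\ge1$ with
$\EE D(0,Le_1)\le(\mu+\eta/3)L$. Put $a_k=kLe_1$ for $k\in\mathbb Z$, and let
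$R\ge1$. Call $k$ \emph{good} if $|q(a_k)-a_k|\le R$. We link each good $k$ to the
next good index $k'$. If $k'=k+1$, the link is the cheapest path from $q(a_k)$ to
$q(a_{k+1})$ whose intermediate points lie in $\Pi\cap B(a_k,R)$. Otherwise it is
the single step from $q(a_k)$ to $q(a_{k'})$. Let $Y_k$ be the value of $E$ on this
link, with $Y_k=0$ if $k$ is not good. The sequence $(Y_k)$ is stationary and
ergodic.

As $R\to\infty$, the variable $Y_0\mathbf 1\{0\text{ and }1\text{ are good}\}$
converges almost surely to $D(0,Le_1)$. It is dominated by the integrable variable
$|q(a_0)-q(a_1)|^2$. A link from $0$ to $k\ge2$ requires the balls
$B(a_1,R),\dots,B(a_{k-1},R)$ to be empty, and their union has volume at least
$c(R^d+k)$. Such links contribute at most
\[
\sum_{k\ge2}(kL+2R)^2e^{-c(R^d+k)}
\]
to $\EE Y_0$. This tends to zero as $R\to\infty$. We can therefore fix $R$ with
$\EE Y_0\le(\mu+2\eta/3)L$.

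Concatenate the links between the first and last good indices in $[0,s/L]$, and
erase loops. The resulting path stays within distance $R$ of $[0,se_1]$. By the
ergodic theorem, with high probability its cost is at most
$\sum_{0\le k\le s/L}Y_k\le(\mu+\eta)s$. By stationarity, the distances from its
endpoints to $0$ and $se_1$ are bounded in probability. They are thus below
$s^{1/4}$ with high probability.
\end{proof}

\end{document}
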